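# A short proof of the Lipschitz maximum principle for set separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Sussmann's maximum principle for set separation, under its original hypotheses. The theorem concerns an integrably Lipschitz control system on a $C^2$ manifold, whose reference control may be varied on small measurable sets. The endpoint map has a Warga derivate container, and the target has an approximating multicone defined through such containers. The conclusion is that either the image of the reachable set meets the target along a nonconstant Lipschitz arc, or Pontryagin multipliers exist. We obtain both alternatives from one finite sequence of minimizations on a compact subset of a Euclidean space. The conditions for local controllability and optimality follow.

*Key words:* Pontryagin Maximum Principle, set separation, derivate containers, minimizing movements

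## 1 Introduction

The Pontryagin Maximum Principle (cf. [11]) is usually proved either by a topological argument or by passing to the limit in approximate multipliers. For smooth data there are short proofs that reduce it to a finite-dimensional multiplier rule (cf. Korytowski [9], Dmitruk–Osmolovskii [5]). For Lipschitz data, limiting arguments are the usual route (cf. Warga [15], Clarke [4], Vinter [14], Ioffe [7]).

Building on [12], Sussmann [13, Theorem 5.1] proved a Lipschitz version in which multipliers exist as soon as the image of the reachable set and the target share no nonconstant Lipschitz arc issuing from the reference point. This assumption is weaker than local separation, and neither set need be closed. So when multipliers fail to exist, producing further common points is not enough, and an arc has to be constructed. The proof in [13] is the only proof of this full statement that we know. It uses:

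- a theory of transversality for multicones;
- a characterization of limiting normals;
- a directional open mapping theorem, proved by viability theory;
- Warga's theorem on the differentiation of flows;
- derivate containers for set-valued needle variations.

None of these is needed in the proof below. We smooth the data and try to advance along a half-line in $n$ steps, each of which minimizes a distance plus a quadratic penalty. If a step misses the half-line, its minimality gives approximate multipliers. If all the steps succeed for infinitely many $n$, a subsequence of the resulting polygons converges and gives the arc. This is Lemma 3.1. Since the same index $n$ governs the smoothing and the mesh, only smoothed data are ever differentiated. The one control-theoretic computation left is the classical first variation formula.

The ingredients have earlier sources. Iterated quadratic penalization is De Giorgi's method of minimizing movements (cf. [1]), studied along a sequence of functionals in [2]. Drusvyatskiy, Ioffe and Lewis [6] construct Lipschitz curves by discretizing the range of a function, and theirs is the closest precedent we know for Lemma 3.1. Obtaining multipliers from penalties is classical (cf. McShane [10], Clarke [4]), and smoothing Lipschitz data is Warga's method [15]. From [13] we keep the use of measure as the parameter of a variation supported on a well-chosen set of times, and the difference map with one extra scalar component. The finite intersection argument, also used in [13], is attributed in [5] to Dubovitskii and Milyutin. Our contribution is the way these ideas are combined.

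The manifold is handled by choosing charts that coincide where the reference trajectory passes from one to the next. (For other reductions to a linear space, cf. Chang [3], Kipka–Ledyaev [8].) We use the definitions of [13] but none of its results.

## 2 Preliminaries and background

**Notations and standard facts.** Vectors in $\mathbb R^m$ are columns, and covectors are rows. We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_\infty$, $\|\cdot\|_1$ for the uniform and $L^1$ norms. Besides calculus and basic measure theory, we use Gronwall's inequality, existence and uniqueness for Carathéodory equations with an integrable Lipschitz bound, the theorems of Rademacher and Arzelà–Ascoli, and two facts about $L^1$:

- A sequence dominated by an integrable function has a weakly convergent subsequence (Dunford–Pettis).
- The weak limit of a sequence is a strong limit of convex combinations of its tails (Mazur).

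**Generalized Jacobians and smoothing.** If $g$ is Lipschitz near $x$, its *Clarke generalized Jacobian* $\partial g(x)$ is the convex hull of the limits of $Dg(x_j)$, where $x_j\to x$ through points of differentiability. It is nonempty and compact.

Fix a smooth probability density $\varrho$ supported in the unit ball of $\mathbb R^m$, and let $g^n$ be the convolution of $g$ with $n^m\varrho(n\,\cdot)$. If $g$ is $k$-Lipschitz on $\mathbb R^m$, then

$$|g^n-g|\le k/n,\qquad |Dg^n|\le k,\qquad |D^2g^n|\le c_\varrho nk, \tag{1}$$

$$\operatorname{dist}\big(Dg^n(x'),\partial g(x)\big)\to0\quad\text{as } n\to\infty,\ x'\to x. \tag{2}$$

To see (2), let $\alpha>0$. All derivatives of $g$ at points close enough to $x$ lie in the closed $\alpha$-neighborhood of $\partial g(x)$. That neighborhood is convex, and $Dg^n(x')$ is an average of such derivatives.

**Warga derivate containers.** We give the definitions in charts. Let $F$ be a map between $C^1$ manifolds, Lipschitz near $x$. A compact set $\Lambda$ of linear maps is a *derivate container of $F$ at $x$* if for every $\varepsilon>0$ there are a closed ball $V$ centered at $x$ and $C^1$ maps $F_n$ such that $F_n\to F$ uniformly on $V$ and $\operatorname{dist}(DF_n,\Lambda)\le\varepsilon$ on $V$.

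A compact set $\Theta$ is a *derivate container of a set-valued map $\mathcal G$ at $(x,y)$* if for every $\varepsilon>0$ there is a Lipschitz selection $G$ of $\mathcal G$ near $x$, with $G(x)=y$, that has a derivate container at $x$ contained in the $\varepsilon$-neighborhood of $\Theta$.

## 3 Cones, multicones, and Lipschitz arcs

**Normal cones.** Let $K\subseteq\mathbb R^d$ be closed. A covector $p$ is a *Bouligand normal* to $K$ at $z\in K$ if $p\cdot(z'-z)\le o(|z'-z|)$ as $z'\to z$ in $K$. Equivalently, $p$ is nonpositive on the Bouligand tangent cone. If $0\in K$, the *Mordukhovich normal cone* $N^{Mo}_0K$ consists of the limits of Bouligand normals at points of $K$ tending to $0$.

**Approximating multicones.** A *convex multicone* is a nonempty set $\mathcal C$ of convex cones. Its *polar* $\mathcal C^\perp$ is the closure of the set of covectors that are nonpositive on at least one member of $\mathcal C$.

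Let $S$ be a subset of a $C^1$ manifold $N$, and let $y\in S$. A convex multicone $\mathcal C$ in $T_yN$ is a *WDC approximating multicone of $S$ at $y$* if there exist

- a compact set $K\subseteq\mathbb R^d$ containing $0$,
- a set-valued map $\mathcal G$ from a neighborhood of $K$ to $N$, with $\mathcal G(K)\subseteq S$,
- a derivate container $\Theta$ of $\mathcal G$ at $(0,y)$,
- a convex multicone $\mathcal D$ in $\mathbb R^d$ such that each $p\in N_0^{Mo}K$ is nonpositive on some $D\in\mathcal D$,

for which $\mathcal C=\{\theta D:\theta\in\Theta,\ D\in\mathcal D\}$. This is Definition 3.8 of [13], written out. It gives at once

$$\theta\in\Theta,\quad \omega\theta\in N_0^{Mo}K\quad\Longrightarrow\quad\omega\in\mathcal C^\perp. \tag{3}$$

**The basic alternative.**

**Lemma 3.1** *Let $Z$ be a compact subset of a Euclidean space, with $0\in Z$. Let $\Phi_n:Z\to\mathbb R^l\times\mathbb R$ be Lipschitz maps converging uniformly to a map $\Phi$ with $\Phi(0)=0$. Let $\varepsilon,\delta>0$, and put $Y_t=\{0\}\times[\varepsilon t,+\infty[$. Then at least one of the following holds.*

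**(A)** *There is a $1$-Lipschitz arc $\gamma:[0,\delta]\to Z$ with $\gamma(0)=0$ and $\Phi(\gamma(t))\in Y_t$ for all $t$.*

**(B)** *For every large $n$ there are a point $w\in Z$ with $|w|\le\delta$, a unit covector $q=(\omega,\pi_0)$ with $\pi_0\ge0$, and a covector $e$ with $|e|\le2\varepsilon$, such that*

$$q\cdot\big(\Phi_n(w')-\Phi_n(w)\big)\le e\cdot(w'-w)+O(|w'-w|^2)\quad\text{as } w'\to w \text{ in } Z. \tag{4}$$

*Proof.* Subtracting $\Phi_n(0)$ from $\Phi_n$ changes neither the limit nor (4), so assume $\Phi_n(0)=0$. Fix $n$, and put $h=\delta/n$ and $w_0=0$. Suppose that $1\le j\le n$ and $\Phi_n(w_{j-1})\in Y_{(j-1)h}$. Let $w_j$ minimize over $Z$ the function

$$w'\mapsto\operatorname{dist}\big(\Phi_n(w'),Y_{jh}\big)+\frac{\varepsilon}{h}\,|w'-w_{j-1}|^2. \tag{5}$$

Its value at $w_{j-1}$ is at most $\varepsilon h$, so $|w_j-w_{j-1}|\le h$. If $\Phi_n(w_j)\in Y_{jh}$, we go on to the next step. Otherwise we say that the construction fails.

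Suppose it fails at step $j$, and put $w=w_j$, so that $|w|\le\delta$. Let $y$ be the point of $Y_{jh}$ nearest to $\Phi_n(w)$, and let $q$ be the unit covector in the direction of $y-\Phi_n(w)$. Its last component is nonnegative. The function

$$w'\mapsto|y-\Phi_n(w')|+\frac{\varepsilon}{h}\,|w'-w_{j-1}|^2$$

majorizes (5) and agrees with it at $w$, so it too is minimized at $w$. The norm is smooth near $y-\Phi_n(w)\neq0$, and $\Phi_n$ is Lipschitz. Expanding both terms therefore gives (4), with $e$ the transpose of $2\varepsilon(w-w_{j-1})/h$. In particular $|e|\le2\varepsilon$.

Hence, if (B) is false, all $n$ steps succeed for infinitely many $n$. For these $n$, let $\gamma_n$ be the piecewise affine path with $\gamma_n(jh)=w_j$. These paths are $1$-Lipschitz and start at $0$, so a subsequence converges uniformly to a $1$-Lipschitz path $\gamma$. Given $t$, take $j=\lceil t/h\rceil$. Then $w_j\to\gamma(t)$ along the subsequence, and $\Phi_n(w_j)\in Y_t$. Thus $\gamma(t)\in Z$ and $\Phi(\gamma(t))\in Y_t$. □

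## 4 Charts and adjoint covectors

In this section $M$ is an $m$-dimensional $C^2$ manifold, $a<b$, and $\xi_*:[a,b]\to M$ is absolutely continuous.

**Coordinates along an arc.**

**Lemma 4.1** *There are a finite partition of $[a,b]$ into intervals $[t_{j-1},t_j]$, and $C^2$ charts $\mathbf x_j$ with $\xi_*([t_{j-1},t_j])\subseteq\operatorname{dom}\mathbf x_j$, such that $\mathbf x_{j+1}=\mathbf x_j$ near $\xi_*(t_j)$ for every interior partition point $t_j$.*

*Proof.* By compactness we can meet all the requirements but the last. We then correct the charts in order. Translate $\mathbf x_{j+1}$ so that it is centered at $\xi_*(t_j)$. Near $0$,

$$\mathbf x_j\circ\mathbf x_{j+1}^{-1}(x)=c+B(x+\psi(x)),$$

with $B$ invertible, $\psi(0)=0$ and $D\psi(0)=0$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. For small $\rho>0$, the map $\psi_\rho(x)=\chi(x/\rho)\psi(x)$, extended by zero, satisfies $|D\psi_\rho|\le1/2$ everywhere. So $\Psi(x)=c+B(x+\psi_\rho(x))$ is a $C^2$ diffeomorphism of $\mathbb R^m$. Replace $\mathbf x_{j+1}$ by $\Psi\circ\mathbf x_{j+1}$. □

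From now on, points, vectors and covectors at time $t\in[t_{j-1},t_j]$ are read in the chart $\mathbf x_j$. For arcs uniformly close to $\xi_*$, no jump occurs at the times $t_j$. As long as only such arcs are involved, we may therefore take $M=\mathbb R^m$.

**Integrably Lipschitz fields and Lebesgue times.** A possibly partially defined time-varying vector field $g$ is *integrably Lipschitz near $\xi_*$* if there are $R>0$ and $k\in L^1$ such that, on the ball $|x-\xi_*(t)|\le R$, the map $g(\cdot,t)$ is defined, bounded by $k(t)$ and $k(t)$-Lipschitz. Measurability in $t$, which is implicit in [13], is part of the definition.

A *Lebesgue time* of $g$ is a Lebesgue point $\tau\in\,]a,b[$ of $t\mapsto g(\xi_*(t),t)$. Both notions are invariant under $C^2$ changes of coordinates.

**Adjoint covectors.** Suppose that $\xi_*$ is a trajectory of a field $f_*$ that is integrably Lipschitz near $\xi_*$. Let $\Gamma(t)$ be the generalized Jacobian of $f_*(\cdot,t)$ at $\xi_*(t)$, which is defined for almost every $t$. An *adjoint covector* is an absolutely continuous covector field $\pi$ along $\xi_*$ such that

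$$\dot\pi(t)=-\pi(t)L(t)\quad\text{a.e., for some measurable selection } L \text{ of }\Gamma. \tag{6}$$

A change of coordinates with derivative $B(t)$ at $\xi_*(t)$ replaces $\pi$ by $\pi B^{-1}$, and each $L\in\Gamma(t)$ by $(BL+\dot B)B^{-1}$. This preserves (6), so the notion is intrinsic. Equation (6) is the coordinate form of the equation written $\nabla_L\pi=0$ in [13].

**Lemma 4.2** *Let $A_j$ be measurable matrix functions with $|A_j|\le k\in L^1$ and $\operatorname{dist}(A_j(t),\Gamma(t))\to0$ a.e. Let $\dot p_j=-p_jA_j$, with $\{p_j(b)\}$ bounded. Then a subsequence of $\{p_j\}$ converges uniformly to an adjoint covector.*

*Proof.* By Gronwall's inequality, $|p_j|\le c$ and $|\dot p_j|\le ck$ for some constant $c$. Along a subsequence, $p_j\to\pi$ uniformly and $A_j\to L$ weakly in $L^1$. Passing to the limit in $p_j(t)=p_j(b)+\int_t^bp_jA_j$ gives $\dot\pi=-\pi L$. By Mazur's theorem, a sequence of convex combinations of tails of $\{A_j\}$ converges to $L$ a.e. Since $\Gamma(t)$ is closed and convex, $L(t)\in\Gamma(t)$ a.e. □

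## 5 The maximum principle

We consider the system $\dot\xi(t)=f(\xi(t),\eta(t),t)$, $\eta\in\mathcal U$, and write $f_u(x,t)=f(x,u,t)$. The following are the hypotheses of [13, Theorem 5.1], regrouped.

**(H1)** $M$ is a $C^2$ manifold, $U$ is a set, and each $f_u$, $u\in U$, is a possibly partially defined time-varying vector field on $M$. The class $\mathcal U$ of admissible controls consists of $U$-valued maps on compact intervals.

**(H2)** $a<b$, the control $\eta_*\in\mathcal U$ has domain $[a,b]$, and $\xi_*:[a,b]\to M$ is a trajectory of $f_*(x,t)=f(x,\eta_*(t),t)$. We put $x_*=\xi_*(a)$.

**(H3)** The field $f_*$ and each field $f_u$ are integrably Lipschitz near $\xi_*$. (The radius and the bound may depend on $u$.)

**(H4)** For any $u_1,\dots,u_r\in U$ there is $\beta>0$ with the following property. If $M_1,\dots,M_r\subseteq[a,b]$ are disjoint measurable sets of total measure at most $\beta$, then the control equal to $u_i$ on $M_i$ and to $\eta_*$ elsewhere is admissible.

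**(H5)** $N$ is a $C^1$ manifold, $F$ is a locally Lipschitz map from an open neighborhood of $\xi_*(b)$ to $N$, and $y_*=F(\xi_*(b))$ belongs to a set $S\subseteq N$. Moreover, $\mathcal C$ is a WDC approximating multicone of $S$ at $y_*$.

**(H6)** $\Lambda$ is a derivate container of $F$ at $\xi_*(b)$.

Let $\mathcal R$ be the set of points reachable from $x_*$ over $[a,b]$ by admissible controls. Let $\mathcal L$ be the set of pairs $(u,\tau)$ such that $\tau$ is a Lebesgue time of both $f_u$ and $f_*$.

### 5.1 Set separation

**Theorem 5.1** (Sussmann [13]) *Assume (H1)–(H6). Then either*

**(Arc)** *there is a Lipschitz arc $\zeta:[0,1]\to F(\mathcal R)\cap S$ with $\zeta(0)=y_*\ne\zeta(1)$,*

*or for every nonzero $\mu\in T^*_{y_*}N$ there are $\pi_0\ge0$, $\nu\in T^*_{y_*}N$, $\lambda\in\Lambda$, and an adjoint covector $\pi$ with $\pi(b)=\nu\lambda$, that satisfy the following conditions.*

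**I. Hamiltonian inequalities:** *$\pi(\tau)\cdot f_u(\xi_*(\tau),\tau)\le\pi(\tau)\cdot f_*(\xi_*(\tau),\tau)$ for all $(u,\tau)\in\mathcal L$.*

**II. Transversality:** *$\pi_0\mu-\nu\in\mathcal C^\perp$.*

**III. Nontriviality:** *$(\pi_0,\nu)\neq(0,0)$.*

*In particular, these multipliers exist if $y_*$ is an isolated point of $F(\mathcal R)\cap S$.*

**Remark 5.2** The proof gives slightly more. Fix $\mu$ and a chart of $N$ centered at $y_*$. Then multipliers exist for this $\mu$ unless (Arc) holds with an arc that lies in the chart and satisfies

$$\mu\cdot\zeta(t)\ge ct\quad\text{for all } t\in[0,1]\text{ and some } c>0. \tag{7}$$

*Proof of Theorem 5.1.* We use the coordinates of Lemma 4.1 on $M$, and a chart of $N$ in which $y_*=0\in\mathbb R^l$. Let $K,\mathcal G,\Theta$ be as in the definition of $\mathcal C$. Fix $\mu$, and assume that no arc as in (Arc) satisfies (7).

**Step 1. Reduction to finitely many inequalities.** Let $\mathcal K$ be the set of all $(\omega,\pi_0,\lambda,\pi)$ such that $\pi$ is an adjoint covector and

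$$|(\omega,\pi_0)|=1,\quad\pi_0\ge0,\quad\omega\in\mathcal C^\perp,\quad\lambda\in\Lambda,\quad\pi(b)=(\pi_0\mu-\omega)\lambda.$$

With $\nu=\pi_0\mu-\omega$, every member of $\mathcal K$ satisfies II and III. By Lemma 4.2, $\mathcal K$ is compact when $\pi$ is given the uniform norm. Each inequality in I defines a closed subset of $\mathcal K$.

It therefore suffices to fix $(u_1,\tau_1),\dots,(u_r,\tau_r)\in\mathcal L$ and find a member of $\mathcal K$ with $\pi(\tau_i)\cdot v_i\le0$ for all $i$, where

$$f_i=f_{u_i},\qquad v_i=(f_i-f_*)(\xi_*(\tau_i),\tau_i).$$

The times $\tau_i$ need not be distinct.

Choose $R$ and $k$ that serve in (H3) for all of $f_*,f_1,\dots,f_r$. At each time $t$, compose these fields with the nearest-point projection onto the ball $|x-\xi_*(t)|\le R$. They are unchanged on that ball, and become bounded by $k(t)$ and $k(t)$-Lipschitz on all of $\mathbb R^m$. Let $f_*^n,f_i^n$ be their smoothings in $x$. The null set where $k=\infty$ plays no role in what follows.

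**Step 2. The variations.** Fix $\varepsilon>0$ until Step 5. There are a constant $\kappa$ and disjoint sets $E_1,\dots,E_r\subseteq[a,b]$ of positive measure such that

$$|t-\tau_i|\le\varepsilon,\qquad|(f_i-f_*)(\xi_*(t),t)-v_i|\le\varepsilon,\qquad k(t)\le\kappa\qquad\text{for } t\in E_i. \tag{8}$$

Indeed, the first two conditions define a set of positive measure, because $\tau_i$ is a Lebesgue time. So do all three when $\kappa$ is large. If these $r$ sets all have measure at least $\alpha>0$, we select from them successively disjoint subsets of measure $\alpha/r$.

For $0\le\sigma\le\operatorname{meas}E_i$, put

$$E_i(\sigma)=\{t\in E_i:\operatorname{meas}(E_i\cap[a,t])<\sigma\}.$$

This set increases with $\sigma$ and has measure $\sigma$. For small $s\in[0,\infty[^r$, let $\eta_s$ equal $u_i$ on $E_i(s_i)$ and $\eta_*$ elsewhere. The corresponding field is

$$g_s=f_*+\sum_i\mathbf 1_{E_i(s_i)}(t)\,(f_i-f_*).$$

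Let $\xi_s$ and $\xi_s^n$ be the trajectories of $g_s$ and of its smoothing $g_s^n$ that start from $x_*$ at time $a$. All these fields are $k(t)$-Lipschitz, and

$$\int_a^b\sup_x|g^n_s-g^n_{s'}|\,dt\le2\kappa\sum_i|s_i-s_i'|,\qquad\int_a^b\sup_x|g_s^n-g_s|\,dt\le\frac{\|k\|_1}{n}.$$

Gronwall's inequality gives a constant $C$, independent of $n,s,s'$, such that

$$\|\xi_s^n-\xi^n_{s'}\|_\infty\le C|s-s'|,\qquad\|\xi^n_s-\xi_s\|_\infty\le C/n. \tag{9}$$

In particular $s\mapsto\xi_s$ is Lipschitz. Also $\xi_0=\xi_*$.

**Step 3. Applying the alternative.** By the definition of derivate containers, there are a Lipschitz selection $G$ of $\mathcal G$ near $0$ with $G(0)=0$, and $C^1$ maps $F_n\to F$ and $G_n\to G$. The convergence is uniform on fixed closed balls about $\xi_*(b)$ and $0$, and on those balls

$$\operatorname{dist}(DF_n,\Lambda)\le\varepsilon,\qquad\operatorname{dist}(DG_n,\Theta)\le\varepsilon. \tag{10}$$

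Put $Z=[0,2\delta]^r\times\{z\in K:|z|\le2\delta\}$. By (H4) and (9), we can choose $\delta\in\,]0,\varepsilon]$ so small that the following hold for all $(s,z)\in Z$ and all large $n$:

- $\eta_s$ is defined and admissible, and $\|\xi_s-\xi_*\|_\infty<R$, so that $\xi_s(b)\in\mathcal R$;
- $\xi_s(b)$, $\xi_s^n(b)$ and $z$ lie in the interiors of the respective balls;
- we have

$$(1+2\kappa)\big(\|\xi_s^n-\xi_*\|_\infty+1/n\big)\le\varepsilon. \tag{11}$$

We consider only such $n$. From (1), (8) and (11),

$$|(f_i^n-f_*^n)(\xi^n_s(t),t)-v_i|\le2\varepsilon\qquad\text{for } t\in E_i,\ s\in[0,2\delta]^r. \tag{12}$$

Define $\Phi:Z\to\mathbb R^l\times\mathbb R$ by

$$\Phi(s,z)=\big(G(z)-F(\xi_s(b)),\ \mu\cdot F(\xi_s(b))\big),$$

and define $\Phi_n$ in the same way from $G_n$, $F_n$ and $\xi^n_s$. By (9), the maps $\Phi_n$ are Lipschitz and converge uniformly to $\Phi$. Since $\Phi(0)=0$, Lemma 3.1 applies.

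Suppose (A) holds, with $\gamma(t)=(s(t),z(t))$. Then

$$\zeta(t)=G(z(\delta t))=F(\xi_{s(\delta t)}(b))$$

is a Lipschitz arc in $F(\mathcal R)\cap S$, with $\zeta(0)=0$ and $\mu\cdot\zeta(t)\ge\varepsilon\delta t$. We have excluded this, so (B) holds.

Fix $n$, $w=(s,z)$, $q=(\omega,\pi_0)$ and $e=(e',e'')$ as in (B), and put $\nu=\pi_0\mu-\omega$. The function whose increments appear in (4) is

$$q\cdot\Phi_n(s',z')=\nu\cdot F_n(\xi^n_{s'}(b))+\omega\cdot G_n(z').$$

**Step 4. Approximate multipliers.** Put

$$\xi=\xi^n_s,\qquad\lambda=DF_n(\xi(b)),\qquad\theta=DG_n(z),\qquad A(t)=D_xg^n_s(\xi(t),t),$$

and let $p$ solve $\dot p=-pA$ with $p(b)=\nu\lambda$.

First vary $z$ alone in (4). Since $|z|\le\delta<2\delta$, we find that

$$\omega\theta-e''\ \text{ is a Bouligand normal to } K\text{ at } z. \tag{13}$$

Next increase $s_i$ alone by $\sigma\in\,]0,\delta]$, which keeps us in $Z$. Let $\xi'$ be the new smoothed trajectory, and let $E=E_i(s_i+\sigma)\setminus E_i(s_i)$, a set of measure $\sigma$. Almost everywhere,

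$$\frac d{dt}\big[p\cdot(\xi'-\xi)\big]=\mathbf 1_E\;p\cdot(f_i^n-f_*^n)(\xi',t)+p\cdot\big[g_s^n(\xi',t)-g_s^n(\xi,t)-A(\xi'-\xi)\big].$$

Since $n$ is fixed, (1) and (9) show that the last term has integral $O(\sigma^2)$. Hence

$$\begin{aligned}\int_Ep\cdot(f_i^n-f_*^n)(\xi',t)\,dt&=\nu\lambda\,(\xi'(b)-\xi(b))+O(\sigma^2)\\&=\nu\cdot\big(F_n(\xi'(b))-F_n(\xi(b))\big)+o(\sigma)\\&\le2\varepsilon\sigma+o(\sigma),\end{aligned}$$

where the inequality is (4). Apply (12) to $\xi'$, divide by $\sigma$, and let $\sigma\downarrow0$. This gives

$$\min\{p(t)\cdot v_i:\ t\in[a,b],\ |t-\tau_i|\le\varepsilon\}\le2\varepsilon\,(1+\|p\|_\infty),\qquad i=1,\dots,r. \tag{14}$$

**Step 5. The limit.** Carry out Steps 2–4 for a sequence $\varepsilon\downarrow0$. Then $z\to0$ and $e\to0$. By (11), $n\to\infty$ and $\xi\to\xi_*$ uniformly. By (10), along a subsequence,

$$(\omega,\pi_0,\lambda,\theta)\to(\bar\omega,\bar\pi_0,\bar\lambda,\bar\theta),$$

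with $|(\bar\omega,\bar\pi_0)|=1$, $\bar\pi_0\ge0$, $\bar\lambda\in\Lambda$ and $\bar\theta\in\Theta$. From (13) we get $\bar\omega\bar\theta\in N_0^{Mo}K$, so $\bar\omega\in\mathcal C^\perp$ by (3).

We have $|A|\le k$, and $k$ does not depend on $\varepsilon$. If $t\notin\{\tau_1,\dots,\tau_r\}$ and $k(t)<\infty$, then (8) shows that $A(t)=D_xf_*^n(\xi(t),t)$ for small $\varepsilon$. Thus $\operatorname{dist}(A(t),\Gamma(t))\to0$ by (2).

By Lemma 4.2, along a further subsequence $p$ converges uniformly to an adjoint covector $\pi$, and $\pi(b)=(\bar\pi_0\mu-\bar\omega)\bar\lambda$. So $(\bar\omega,\bar\pi_0,\bar\lambda,\pi)\in\mathcal K$. Finally, (14) gives $\pi(\tau_i)\cdot v_i\le0$ for every $i$, as Step 1 requires. □

### 5.2 Local controllability

The next two results are Theorems 5.4 and 5.6 of [13]. We deduce them from Theorem 5.1 essentially as is done there.

**Corollary 5.3** *Assume (H1)–(H4). If $\mathcal R$ is not a neighborhood of $\xi_*(b)$, then some adjoint covector $\pi$ with $\pi(b)\ne0$ satisfies I.*

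*Proof.* In a chart centered at $\xi_*(b)$, choose points $x_j\notin\mathcal R$ such that the numbers $\rho_j=|x_j|$ satisfy $\rho_{j+1}\le\rho_j/4$, and $x_j/\rho_j$ converges to a unit vector $v$. Let $\chi$ be smooth and supported in $]-1/2,1/2[$, with $\chi(0)=1$. Put

$$G(t)=tv+\sum_j\chi(t/\rho_j-1)\,(x_j-\rho_jv).$$

The summands have disjoint supports, and their derivatives tend uniformly to $0$. So $G$ is $C^1$, with $G'(0)=v$ and $G(\rho_j)=x_j$.

For small $c>0$, the map $G$ is injective on $K=[0,c]$, and $\{[0,\infty[\,v\}$ is a WDC approximating multicone of $S=G(K)$ at $0$. A nonconstant arc in $S$ starting at $0$ passes through some $x_j$, so it cannot lie in $\mathcal R$.

Apply Theorem 5.1 with $F$ the identity, $\Lambda=\{\mathrm{id}\}$ and $\mu\cdot v>0$. If $\pi(b)=\nu$ were zero, then III would give $\pi_0>0$ and II would give $\pi_0\mu\cdot v\le0$, a contradiction. □

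### 5.3 Optimal control

Consider the cost

$$J(\xi,\eta)=\varphi(\xi(b))+\int_a^bf^0(\xi(t),\eta(t),t)\,dt.$$

Call an admissible trajectory-control pair on $[a,b]$ *feasible* if $\xi(a)=x_*$, $F(\xi(b))\in S$, and its cost is defined. Put $J_*=J(\xi_*,\eta_*)$.

**Corollary 5.4** *Assume (H1)–(H5), and that (H3) also holds for $f^0$. Let $\varphi$ be Lipschitz near $\xi_*(b)$, and let $\tilde\Lambda$ be a derivate container of $(\varphi,F)$ there. Suppose there is no family of feasible pairs $(\xi^\sigma,\eta^\sigma)$, $0\le\sigma\le1$, starting at the reference pair, such that $\sigma\mapsto(J(\xi^\sigma,\eta^\sigma),F(\xi^\sigma(b)))$ is Lipschitz and $J(\xi^\sigma,\eta^\sigma)<J_*$ for $\sigma>0$. (This is so if the reference pair is optimal.)*

*Then there are $(\pi_0,\nu)\ne(0,0)$ with $\pi_0\ge0$ and $-\nu\in\mathcal C^\perp$, a pair $(\lambda^0,\lambda)\in\tilde\Lambda$, a measurable selection $(L^0,L)$ of the generalized Jacobian of $(f^0,f)(\cdot,\eta_*(t),t)$ at $\xi_*(t)$, and a solution $\pi$ of*

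$$\dot\pi=-\pi L+\pi_0L^0,\qquad\pi(b)=\nu\lambda-\pi_0\lambda^0,$$

*such that the inequalities I hold for the Hamiltonian $\pi\cdot f-\pi_0f^0$, with $\mathcal L$ defined from the augmented dynamics $(f^0,f)$.*

*Proof.* Add a state variable with $\dot x^0=f^0$ and $x^0(a)=0$. Take

$$\hat F(x^0,x)=(x^0+\varphi(x)-J_*,\,F(x)),\qquad\hat S=\,]-\infty,0]\times S,\qquad\mu=(-1,0).$$

The maps $(v^0,v)\mapsto(v^0+\lambda^0v,\lambda v)$, for $(\lambda^0,\lambda)\in\tilde\Lambda$, form a derivate container of $\hat F$. The cones $]-\infty,0]\times C$, for $C\in\mathcal C$, form a WDC approximating multicone of $\hat S$. To see this, use the set $[-1,0]\times K$ and the map $(z^0,z)\mapsto\{z^0\}\times\mathcal G(z)$, and note that a Bouligand normal to a product restricts to a Bouligand normal to each factor.

An arc satisfying (7) would give an excluded family of feasible pairs. So Remark 5.2 provides multipliers $\hat\pi_0$ and $\hat\nu=(-\pi_0,\nu)$. Condition II says that $\pi_0\ge\hat\pi_0\ge0$ and $-\nu\in\mathcal C^\perp$. Condition III then gives $(\pi_0,\nu)\ne(0,0)$. The augmented dynamics does not depend on $x^0$, so the adjoint covector has the form $(-\pi_0,\pi(t))$. Its equation, its terminal value and condition I are the remaining assertions. □
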